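# The value of preference information in risk capital allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A firm may divide risk capital among $d$ lines of business by minimizing a distortion risk measure of the aggregate shortfall, but the distortion function has to be elicited. We determine how much elicitation is needed when this function is concave and the questions have yes/no answers, in the worst case over finitely distributed non-negative losses. An allocation may use $c$ times the nominal capital, and its risk must be at most $R$ times the true optimum at nominal capital. For $c=1$, the quantile rule attains $R=d$ without any question, and no questionnaire of bounded length guarantees a smaller ratio. For fixed $c>1$ and $R>1$, $\Theta(\log d)$ questions are necessary and sufficient, and pairwise comparisons of lotteries attain this order whatever the number of scenarios. For fixed $c>1$ and $R=1$, the order is $\Theta(d)$. Finally, for a fixed number of questions and any fixed $c>1$ outside a discrete set, the best ratio is $\Theta(d^{1/\ell})$, where the integer $\ell$ is determined by a covering problem for simplices.

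**KEYWORDS**
distortion risk measure, preference elicitation, query complexity, risk capital allocation

## 1 | INTRODUCTION

A distortion risk measure (DRM) evaluates a loss after reweighting its tail probabilities. In the dual theory of Yaari (1987), the weighting function expresses the risk attitude of the decision maker (DM). It is seldom known in advance. Preference robust optimization (Armbruster & Delage, 2015) therefore questions the DM and protects the decision against all preferences consistent with the answers.

Wang and Xu (2023) develop this approach for DRMs. They apply their preference robust distortion risk measure (PRDRM) to the allocation of capital among insurance portfolios, using the shortfall criterion of Van Gulick et al. (2012). In their Section 6.3.3, the robust allocation approaches the true optimum as comparisons are added, and it changes little along the way. This raises the question of how far any method could improve on theirs. With freely designed adaptive questions and any way of using the answers, how close to the true optimum can the allocation be guaranteed to come?

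Adaptive elicitation has been studied by Boutilier et al. (2006), among others, and recently by Zhang et al. (2026) for preferences with probability weighting. The closest quantitative results that we know concern menus of solutions that contain a near-optimal one for every ordered norm. On $n$ equally likely scenarios, a concave DRM is such a norm. Goel and Meyerson (2006) study single solutions that serve all these norms, in some cases with additional resources. The work of Chakrabarty and Swamy (2019) gives $(1+\varepsilon)$-optimal menus of size $n^{O(1/\varepsilon)}$. Gupta et al. (2023) prove a nearly polynomial lower bound for general feasible sets, and bounds polylogarithmic in $n$ for certain scheduling and covering problems. These menu sizes grow with $n$. In actuarial science, the quantile rule is known to minimize the sum of the separate shortfall risks (Laeven & Goovaerts, 2004; Dhaene et al., 2012), a criterion that ignores diversification.

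We obtain matching upper and lower bounds for the aggregate shortfall that involve neither the number of scenarios nor their probabilities. They concern concave distortions, yes/no questions, and the worst case over finitely distributed non-negative losses on $d$ lines. In the spirit of resource augmentation (Kalyanasundaram & Pruhs, 2000), the allocation may use $c$ times the capital of the fully informed benchmark, and may carry $R$ times its risk. There are three contributions.

First, when $c=1$, no bounded number of questions improves on the ratio $d$ of the quantile rule, which asks nothing (Theorem 3.2).

Second, any fixed margin of extra capital changes this. For fixed $c>1$ and $R>1$, $O(\log d)$ pairwise comparisons suffice (Theorem 6.4), and $\Omega(\log d)$ questions are needed even if arbitrary yes/no questions are allowed. For fixed $c>1$ and $R=1$, the order becomes $d$ (Theorem 4.3).

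Third, we find the rate at which capital replaces information. For $c,R\ge4$, the optimal number $q$ of questions satisfies $1+q=\Theta(1+\log d/(c\log R))$ with absolute constants (Theorem 5.3). For fixed $q$ and fixed $c>1$ outside a discrete set, we identify the exact exponent of $d$ in the best ratio (Theorem 5.4). For example, the ratio stays of order $d$ when $c<1+2^{-q}$ and falls to $O(\sqrt d)$ when $c>1+2^{-q}$.

Section 2 sets up the model, and Section 3 treats $c=1$. Section 4 proves lower bounds for general $c$, Section 5 derives the trade-off, and Section 6 gives the comparison algorithm. The appendix deals with tail-sensitivity constraints and inverse S-shaped distortions.

## 2 | PROBLEM SETUP

All random variables are non-negative and finitely distributed. For a nondecreasing function $h$ with $h(0)=0$, let
$$\rho_h(A):=\int_0^\infty h(\mathbb P(A>t))\,dt .$$
Let $\mathcal G_{coh}$ be the set of nondecreasing concave functions $g$ on $[0,1]$ with $g(0)=0$ and $g(1)=1$. For such $g$, the functional $\rho_g$ is monotone, positively homogeneous, subadditive, and additive on comonotonic sums. Moreover,
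$$\mathbb E(A-t)_+\le \mathbb E(B-t)_+\ \text{ for all }t\ge0\quad\Longrightarrow\quad \rho_g(A)\le\rho_g(B); \tag{1}$$
see Dhaene et al. (2006). For $\alpha\in(0,1]$, write $T_\alpha$ for the DRM with $g(t)=\min\{t/\alpha,1\}$, that is, $\mathrm{CVaR}_{1-\alpha}$. Set $T_\infty:=0$. Then $T_\alpha$ is nonincreasing in $\alpha$.

For a non-negative vector $z$, $|z|$ is the sum of its coordinates and $z(I)$ is the sum over $I$. Inequalities, powers, positive parts, maxima $\vee$, and minima $\wedge$ of vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector.

### 2.1 | Risk capital allocation

Let $X=(X_1,\dots,X_d)$, $d\ge2$, be the losses of the lines, defined on finitely many scenarios of positive probability. An allocation $z\in\mathbb R_+^d$ leaves the aggregate shortfall
$$L_z:=\sum_{i=1}^d(X_i-z_i)_+ .$$
With the nominal capital normalized to one, problem (43) of Wang and Xu (2023) has the optimal value
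$$\vartheta(g):=\min\{\rho_g(L_y):y\ge0,\ |y|\le1\}.$$
The shortfall is convex and nonincreasing in $z$. For $|y|\le1$ and $\tau\ge0$,
$$L_z\le L_y+1,\qquad L_{z+\tau\mathbf 1}\le(L_z-\tau)_+ . \tag{2}$$

### 2.2 | Elicitation rules and menus

**Definition 2.1.** Let $c,R\ge1$. An allocation $z$ *serves* $g$ with ratio $R$ if $\rho_g(L_z)\le R\,\vartheta(g)$. An *elicitation rule* knows $X$, adaptively asks yes/no questions about $g$, and returns an allocation determined by the answers. It has *capital* $c$ and *ratio* $R$ if, for every $g\in\mathcal G_{coh}$, the returned $z$ satisfies $|z|\le c$ and serves $g$ with ratio $R$. Let $q(d,c,R)$ be the least $q$ such that every $X$ with $d$ lines admits such a rule with at most $q$ questions, or $\infty$ if there is none.

A *pairwise comparison* is a question of the form "is $\rho_g(A)\le\rho_g(B)$?". Asking comparisons and then minimizing the PRDRM, as in problem (44) of Wang and Xu (2023), is a rule with $c=1$. A certainty equivalent reported on a list with $m$ cells counts as $\lceil\log_2m\rceil$ questions. Answers of unlimited precision are outside the model.

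A *menu* with capital $c$ and ratio $R$ is a set of allocations with $|z|\le c$ such that each $g\in\mathcal G_{coh}$ is served by some member. The outputs of a rule with $q$ questions form a menu of size at most $2^q$. Conversely, $q$ questions can name a suitable member of such a menu. Let $R^*(d,c,N)$ be the infimum of the ratios that menus of size at most $N$ and capital $c$ can guarantee for all $X$ with $d$ lines.

## 3 | ALLOCATION WITHOUT EXTRA CAPITAL

We begin with a direct consequence of the known optimality property of the quantile rule.

**Lemma 3.1.** *There is an allocation $z^Q$ with $|z^Q|=1$ that serves every $g\in\mathcal G_{coh}$ with ratio $d$.*

*Proof.* Let $Y$ be comonotonic with the same marginals as $X$. Its values are totally ordered. Join $0$ and these values by segments in increasing order, and continue in the direction $\mathbf 1$. Let $z^Q$ be the point of this path with $|z^Q|=1$. It is comparable with every value of $Y$, so for $|y|\le1$,
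$$\sum_i(Y_i-z^Q_i)_+=(|Y|-1)_+\le\sum_i(Y_i-y_i)_+ .$$
Subadditivity, comonotonic additivity, and monotonicity now give
$$\rho_g(L_{z^Q})\le\sum_i\rho_g((X_i-z_i^Q)_+)\le\sum_i\rho_g((X_i-y_i)_+)\le d\,\rho_g(L_y).\qquad\square$$

**Theorem 3.2.** *We have $q(d,1,d)=0$, and $q(d,1,R)=\infty$ for $1\le R<d$. Hence $R^*(d,1,N)=d$ for every $N$.*

*Proof.* The first claim is Lemma 3.1. Fix $N$ and $R<R'<d$, and put $m=d-1$. Choose $0<b_1<\dots<b_{N+1}=1$ with $(1-R'/d)b_{j+1}>mb_j$. Let $e_i$ be the unit vectors and let $0<\pi\le1/(2d)$. Define $X$ as follows:

- for each $i\le m$, $X=e_i/m$ with probability $1/d$;
- for each $j\le N+1$, $X=b_je_d$ with probability $\pi^j$;
- otherwise $X=0$.

Consider the risk measure $T_{\pi^j}$. Set $y_d=mb_j/d$ and $y_i=1/m-b_j/d$ for $i\le m$. Then $|y|=1$, $L_y\le1$, and $\mathbb P(L_y>b_j/d)\le2\pi^{j+1}$. The optimal value is therefore at most $b_j/d+2\pi$. Take $\pi$ so small that $R(b_j/d+2\pi)\le R'b_j/d$ for all $j$.

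If $|z|\le1$, some line $i\le m$ receives at most $(1-z_d)/m$. Thus
$$T_{\pi^j}(L_z)\ge\max\{z_d/m,\ b_j-z_d\}.$$
To serve $T_{\pi^j}$ with ratio $R$, the allocation must have $z_d\in[(1-R'/d)b_j,\ mb_j]$. These $N+1$ intervals are disjoint, so $N$ allocations do not suffice. $\square$

## 4 | LOWER BOUNDS WITH EXTRA CAPITAL

The preceding example relies on very small shortfalls, which a little extra capital would remove. We now construct examples that withstand extra capital.

Given $0<a_1\le\dots\le a_n$ with $n\le d$, and $0<\pi\le1/2$, let $X=a_ie_i$ with probability $\pi^i$ for $i\le n$, and let $X=0$ otherwise. Put $\Lambda_i(z):=\max_{l\le i}(a_l-z_l)_+$. Each of the first $i$ scenarios has probability at least $\pi^i$, and the later nonzero scenarios have total probability at most $2\pi^{i+1}$. Hence
$$\Lambda_i(z)\le T_{\pi^i}(L_z)\le\Lambda_i(z)+2\pi a_n . \tag{3}$$
A positive combination of the $T_\alpha$ is a multiple of a concave DRM. Scaling does not affect ratios, so we leave such combinations unnormalized.

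The first lemma shows that the DM's preference can force any prescribed division of capital among groups of lines, up to a small error.

**Lemma 4.1.** *Let $\ell,m\ge1$ and $M\ge2$ be integers with $d\ge2mM^{\ell-1}$. There exist $X$ and disjoint sets of lines $I_1,\dots,I_\ell$ with the following property. For each $x\in\frac1m\mathbb Z_+^\ell$ with $|x|\le1$, there is $g\in\mathcal G_{coh}$ such that every $z$ serving $g$ with ratio $R$ satisfies*
$$\sum_{j=1}^\ell\big(x_j-z(I_j)\big)_+\le 2R/M .$$

*Proof.* Let $I_1,\dots,I_\ell$ be consecutive groups, where $I_j$ has $m_j=mM^{\ell-j}$ lines, each with $a_i=1/m_j$. Take $\pi=1/(2dM)$. The case $x=0$ is trivial. For $x_j>0$, put $n_j=x_jm_j$ and let $i_j$ be the $n_j$th line of $I_j$. Use the risk measure
$$\rho=\sum_{j:\,x_j>0}n_jT_{\pi^{i_j}} .$$
Let $y$ fully cover the first $n_j$ lines of each such group and give nothing to the other lines. Then $|y|\le1$ and $\Lambda_{i_j}(y)\le1/(Mm_j)$. By (3), $\rho(L_y)\le1/M+2\pi d=2/M$.

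For any $z$, averaging over the same $n_j$ lines gives $n_j\Lambda_{i_j}(z)\ge(x_j-z(I_j))_+$. Sum over $j$ and apply (3) again. $\square$

The second lemma shows that one allocation is compatible with few divisions.

**Lemma 4.2.** *Let $s,B\ge1$ be integers, $K=\lceil8c\rceil$, and $\ell=sK$. Split $\{1,\dots,\ell\}$ into $s$ blocks of size $K$. Let $J$ contain one element from each block, chosen uniformly and independently. For $w\in\mathbb R_+^\ell$ with $|w|\le c$,*
$$\mathbb P\Big(\sum_{j\in J}\min\{w_j,B/s\}\ge\tfrac12\Big)\le e^{-s/(4B)}. \tag{4}$$

*Proof.* The variable $Y=\sum_{j\in J}\min\{sw_j/B,1\}$ is a sum of independent terms in $[0,1]$, and $\mathbb EY\le sc/(BK)\le s/(8B)$. Since $e^t\le1+2t$ on $[0,1]$, we have $\mathbb Ee^Y\le e^{s/(4B)}$. The event in (4) is $Y\ge s/(2B)$, so Markov's inequality applies. $\square$

**Theorem 4.3.** *(i) For all $c,R\ge1$,*
$$q(d,c,R)\ge\frac{\ln d}{40\,c\ln(5R)}-1 .$$
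*(ii) For fixed $c>1$, $q(d,c,1)=\Theta(d)$ as $d\to\infty$.*

*Proof.* Let $K$, $\ell$, and $J$ be as in Lemma 4.2, with $s$ specified below.

**Step 1: part (i).** Put $M=\lceil4R\rceil$ and $s=\lfloor\ln d/((K+1)\ln M)\rfloor$. Note that $K+1\le10c$ and $M\le5R$, so the claim is trivial if $s=0$. Otherwise $2sM^{\ell-1}\le M^{s(K+1)}\le d$, and Lemma 4.1 applies with $m=s$.

For each $J$, let $x$ equal $1/s$ on $J$ and zero elsewhere. Any menu with ratio $R$ must contain a $z$ with $\sum_{j\in J}\min\{z(I_j),1/s\}\ge1/2$. By (4) with $B=1$ and a union bound, the menu has at least $e^{s/4}$ members. Hence $q\ge s/4$, which proves (i).

**Step 2: the lower bound in (ii).** Put $B=\lceil4c\rceil$ and $s=\lfloor d/(BK)\rfloor$, with $d$ large enough that $s\ge1$. Take $a_i=i/s$ for $i\le\ell B$ and $\pi=1/(8d)$. Let $I_1,\dots,I_\ell$ be consecutive groups of $B$ lines. For each $J$, use $\rho=\sum_{j\in J}T_{\pi^{jB}}$. By (3), giving $1/s$ to line $jB$ for every $j\in J$ yields risk at most $\sum_{j\in J}a_{jB}-3/4$.

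For any $z$ with $|z|\le c$, put $w_j=z(I_j)$. Considering the last line of $I_j$, and then a line of $I_j$ with least capital, we obtain
$$a_{jB}-\Lambda_{jB}(z)\le\min\{w_j,\ B/s+w_j/B\}\le\min\{w_j,B/s\}+w_j/B .$$
If $z$ serves $\rho$ with ratio one, it follows that
$$\sum_{j\in J}\min\{w_j,B/s\}\ge\tfrac34-\tfrac cB\ge\tfrac12 .$$
By (4), a menu needs at least $e^{s/(4B)}$ members. Thus $q=\Omega(d)$.

**Step 3: the upper bound in (ii).** Let $n=\lceil d/(c-1)\rceil$. Round each coordinate of an optimal allocation up to a multiple of $1/n$. The result uses capital at most $c$, and there are at most $\binom{n+2d}{d}\le2^{n+2d}$ possible results. $\square$

## 5 | TRADE-OFF BETWEEN CAPITAL AND INFORMATION

### 5.1 | Chains of allocations

Fix a threshold $t>0$ and a starting allocation $z^0$. The *$t$-chain* from $z^0$ is defined by
$$z^{n+1}:=\mathbb E\,[X\vee z^n\mid L_{z^n}>t],$$
and it stops when $L_{z^n}\le t$ in every scenario. Each step applies the conditional tail expectation allocation (Panjer, 2002) to the remaining shortfalls. The chain is increasing and bounded. It is finite because each step adds capital $\mathbb E[L_{z^n}\mid L_{z^n}>t]>t$.

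The chain does not depend on the DM. Nevertheless, until it is competitive with a given allocation $y$, it places a fixed share of its capital where $y$ does.

**Lemma 5.1.** *Let $y\ge0$ and $\kappa>1$. Let $v$ be the first element of the $t$-chain satisfying*
$$\mathbb E(L_v-t)_+\le\mathbb E(\kappa L_y-t)_+ . \tag{5}$$
*Then $|v|-|z^0|\le\frac{\kappa}{\kappa-1}\big(|v\wedge y|-|z^0\wedge y|\big)$.*

*Proof.* The last element satisfies (5), so $v$ exists. Let $z^n$ precede $v$, and put $A=\{L_{z^n}>t\}$. Since (5) fails at $z^n$,
$$\mathbb E[(L_{z^n}-t)1_A]>\mathbb E[(\kappa L_y-t)1_A].$$
Hence $\kappa\,\mathbb E[L_y\mid A]<|z^{n+1}|-|z^n|$. By Jensen's inequality,
$$|(z^{n+1}-y)_+|\le\mathbb E\big[\,|(X\vee z^n-y)_+|\ \big|\ A\big]\le|(z^n-y)_+|+\mathbb E[L_y\mid A].$$
As $|z|=|z\wedge y|+|(z-y)_+|$, the quantity $|z\wedge y|$ grows by at least $1-1/\kappa$ times the capital added in this step. Sum over the steps. $\square$

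For an integer $\ell\ge1$ and $\delta\in(0,1]$, define
$$r=(2d/\delta)^{1/\ell},\qquad t_j=(\delta/d)\,r^{j-1}\quad(j=1,\dots,\ell+1). \tag{6}$$

**Lemma 5.2.** *Let $|y|\le1$ and $\kappa\ge2$. Suppose that an allocation $v$ satisfies (5) for $t=t_1,\dots,t_\ell$. Then $z=v+t_1\mathbf 1$ has $|z|=|v|+\delta$, and $\rho_g(L_z)\le\kappa r\,\rho_g(L_y)$ for all $g\in\mathcal G_{coh}$.*

*Proof.* By (1), it suffices to show $\mathbb E(L_z-t)_+\le\mathbb E(\kappa rL_y-t)_+$ for all $t\ge0$.

For $t\le t_1$, (2) bounds the left side by $\mathbb E(L_v-t_1)_+\le\mathbb E(\kappa L_y-t_1)_+$, which is enough. For $t_j\le t\le t_{j+1}$, the left side is at most
$$\mathbb E(\kappa L_y-t_j)_+\le r\,\mathbb E(\kappa L_y-t_j)_+=\mathbb E(\kappa rL_y-t_{j+1})_+ .$$
For $t\ge t_{\ell+1}=2$, (2) gives $(L_z-t)_+\le(L_y-t/2)_+\le(2L_y-t)_+$. $\square$

### 5.2 | The rate of substitution

**Theorem 5.3.** *For all $d\ge2$, $c\ge4$, and $R\ge4$, with absolute implied constants,*
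$$1+q(d,c,R)=\Theta\Big(1+\frac{\ln d}{c\ln R}\Big).$$

*Proof.* The lower bound follows from Theorem 4.3(i). For the upper bound, put
$$k=\Big\lfloor\frac{c-1}3\Big\rfloor,\qquad b=\Big\lceil\frac{\ln(2d)}{k\ln(R/2)}\Big\rceil .$$
Use (6) with $\ell=bk$ and $\delta=1$, so that $2r\le R$. Split $t_1,\dots,t_\ell$ into $b$ blocks of size $k$.

Each $(n_1,\dots,n_b)\in\mathbb Z_+^b$ with sum at most $3b$ defines a menu member as follows. Set $u^0=0$. For each threshold in block $i$, follow its chain from $u^{i-1}$ as far as additional capital $n_i/b$ allows. Let $u^i$ be the maximum of the $k$ points reached. The member is $u^b+t_1\mathbf 1$. Its capital is at most $3k+1\le c$, and there are at most $\binom{4b}b\le2^{4b}$ members.

Given $y$ with $|y|\le1$, take $\kappa=2$. Choose each $n_i$ in turn as the least integer for which all $k$ chains reach the element $v$ of Lemma 5.1. Then
$$n_i/b\le1/b+2\big(|u^i\wedge y|-|u^{i-1}\wedge y|\big),$$
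so $\sum_in_i\le3b$. The vector $u^b$ dominates all these elements, and Lemma 5.2 gives ratio $2r\le R$. Thus $q\le4b=O(1+\ln d/(c\ln R))$. $\square$

### 5.3 | The exact exponent for a fixed number of questions

Let $c_\ell(N)$ be the least $c$ for which there are $N$ vectors $w\in\mathbb R_+^\ell$ with $|w|\le c$ such that every $x\in\mathbb R_+^\ell$ with $|x|\le1$ is dominated by one of them. The minimum exists by compactness. We have $c_1(N)=1$, and $c_\ell(N)$ is nondecreasing in $\ell$. Dominating the unit vectors requires $c_\ell(N)\ge\ell/N$. Hence, for fixed $N$, the next theorem covers every $c>1$ outside a discrete set.

**Theorem 5.4.** *Fix $N$, $\ell$, and $c$ with $c_\ell(N)<c<c_{\ell+1}(N)$. Then*
$$R^*(d,c,N)=\Theta(d^{1/\ell})\qquad\text{as }d\to\infty .$$
*The upper bound requires only $c>c_\ell(N)$.*

*Proof.* **Step 1: lower bound.** Put $\Delta=c_{\ell+1}(N)-c$. For large $d$, apply Lemma 4.1 with $\ell+1$ groups,
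$$m=\lceil2(\ell+1)/\Delta\rceil,\qquad M=\lfloor(d/2m)^{1/\ell}\rfloor .$$
Consider a menu of size at most $N$ with capital $c$ and ratio $R$. Given $x\in\mathbb R_+^{\ell+1}$ with $|x|\le1$, round its coordinates down to multiples of $1/m$. The lemma gives a member $z$ with $x_j\le z(I_j)+1/m+2R/M$ for all $j$. Therefore
$$c_{\ell+1}(N)\le c+\Delta/2+2(\ell+1)R/M .$$
This yields $R\ge\Delta M/(4(\ell+1))=\Omega(d^{1/\ell})$.

**Step 2: construction of the menu.** Choose $\delta\in(0,1]$ with $(1+\delta)c_\ell(N)+\delta\le c$. Use the thresholds (6), and start all $\ell$ chains from $0$.

Take $N$ vectors attaining $c_\ell(N)$. For each such vector $w$, set $u^0=0$ and $u^j=u^{j-1}\vee\zeta$, where $\zeta$ is the last element of the $t_j$-chain with $|(\zeta-u^{j-1})_+|\le(1+\delta)w_j$. The corresponding member is $u^\ell+t_1\mathbf 1$, and its capital is at most $c$.

**Step 3: the ratio.** Let $|y|\le1$ and $\kappa=1+\ell/\delta$. Let $v^j$ be the element of the $t_j$-chain given by Lemma 5.1. Then
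$$|(v^j-y)_+|=|v^j|-|v^j\wedge y|\le\frac1{\kappa-1}=\frac\delta\ell .$$
Put $V^0=0$, $V^j=V^{j-1}\vee v^j$, and $x_j=|(v^j-V^{j-1})_+|$. Then $|x|=|V^\ell|\le1+\delta$, so $x\le(1+\delta)w$ for one of the $N$ vectors.

For this $w$, we have $u^j\ge V^j$ by induction. Indeed, $u^{j-1}\ge V^{j-1}$ implies $|(v^j-u^{j-1})_+|\le x_j$, and so $\zeta\ge v^j$. Lemma 5.2 now gives the ratio $(1+\ell/\delta)(2d/\delta)^{1/\ell}$. $\square$

**Example 5.5.** Clearly $c_\ell(1)=\ell$. With no questions and a fixed non-integer $c>1$, the best ratio is therefore $\Theta(d^{1/\lfloor c\rfloor})$.

Next, $c_2(N)=1+1/N$. Indeed, a vector with $|w|\le c$ dominates $(t,1-t)$ only on an interval of length at most $c-1$, and the vectors $(i/N,\ (N+1-i)/N)$, $i=1,\dots,N$, attain the bound. With $q$ questions, the ratio is thus $\Theta(d)$ for $c<1+2^{-q}$ and $O(\sqrt d)$ for $c>1+2^{-q}$. Each question halves the margin of capital needed for this improvement.

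## 6 | ELICITATION BY PAIRWISE COMPARISONS

The menus of Section 5 have ratios above two, and they are selected by unrestricted questions. We now reach every ratio $R>1$ with pairwise comparisons.

The main component is a test of a target risk level. Fix $\delta\in(0,1]$, $r\in(1,d]$, and a lottery $U$ whose unknown risk $u=\rho_g(U)$ is positive. Set
$$\varepsilon=\min\{r-1,1\},\quad p=1+\varepsilon,\quad \beta=\delta/6,\quad \tau=\beta/d,\quad \gamma_j=\varepsilon r^j,\quad \mu_j=\gamma_j-\gamma_{j-1}.$$
Let $k$ be the least integer with $\gamma_k\tau>r^5$, and put $\Gamma=\gamma_k$. Since $r\le d$,
$$k=O\big(\ln(d/(\varepsilon\delta))/\ln r\big). \tag{7}$$

### 6.1 | Reduction to $k$ unknown tail levels

Let $\mathcal A=\{1,r^{-1},\dots,r^{-I}\}$, where $r^{-I}$ is at most the smallest scenario probability. Define
$$h(t)=\min\{g(\min\{t,1\})/u,\ \Gamma\},\qquad F(\alpha)=\frac{rh(\alpha)-h(r\alpha)}{r-1}\quad(\alpha\in\mathcal A).$$
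Let $\tilde h$ interpolate $h$ linearly at $0$ and the points of $\mathcal A$, and let it be constant beyond $1$. By concavity, $\tilde h\le h\le r\tilde h$ at the probability of every event.

The number $F(\alpha)$ is the intercept of the linear piece of $\tilde h$ on $[\alpha,r\alpha]$. Hence $F$ is nondecreasing with values in $[0,\Gamma]$. Its increments, starting from zero, are the weights of the functions $\min\{t/\alpha,1\}$ in $\tilde h$. Put $\alpha(\gamma)=\min\{\alpha\in\mathcal A:F(\alpha)\ge\gamma\}$, with $\min\emptyset=\infty$. Then
$$\rho_{\tilde h}(A)=\int_0^\Gamma T_{\alpha(\gamma)}(A)\,d\gamma . \tag{8}$$
Finally, set $\alpha_j=\alpha(\gamma_j)$ and $f(A)=\sum_{j=1}^k\mu_jT_{\alpha_j}(A)$.

**Lemma 6.1.** *(i) For $\alpha\in\mathcal A$ and $1\le j\le k$, two pairwise comparisons decide whether $\alpha_j\le\alpha$.*

*(ii) Let $|y|\le1$ and $\rho_g(L_y)\le u$. Then $f(L_y)\le1$. Moreover, every $z$ with $f(L_z)\le p(f(L_y)+\varepsilon)$ satisfies $\rho_g(L_{z+\tau\mathbf 1})\le r^5u$.*

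*Proof.* (i) The condition is $rh(\alpha)\ge h(r\alpha)+(r-1)\gamma_j$. Its right side is at most $r\Gamma$, so the truncation on the left may be dropped. The condition therefore holds exactly when
$$rg(\alpha)\ge g(\min\{r\alpha,1\})+(r-1)\gamma_ju\qquad\text{or}\qquad rg(\alpha)\ge(\Gamma+(r-1)\gamma_j)u .$$
The left sides are the risk of losing $r$ with probability $\alpha$. The first right side is the risk of the comonotonic sum of a Bernoulli loss and $(r-1)\gamma_jU$. The second is the risk of a known multiple of $U$.

(ii) The function $G(\gamma)=T_{\alpha(\gamma)}(L_y)$ is nonincreasing. By (8),
$$\int_0^{\gamma_0}G+f(L_y)\le\rho_{\tilde h}(L_y)\le1 .$$
Now apply (8) to $L_z$. By (2), the interval $[0,\gamma_1]$ contributes at most $\int_0^{\gamma_1}(G+1)\le r\int_0^{\gamma_0}G+r\varepsilon$. For $1\le j<k$, the interval $[\gamma_j,\gamma_{j+1}]$ contributes at most $r\mu_jT_{\alpha_j}(L_z)$. Thus
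$$\rho_{\tilde h}(L_z)\le r\Big(\varepsilon+\int_0^{\gamma_0}G+f(L_z)\Big)\le r(\varepsilon+p^2)\le rp^3\le r^4 .$$
It follows that $\tau h(\mathbb P(L_z>\tau))\le\rho_h(L_z)\le r^5<\tau\Gamma$. So $h=g/u$ at $\mathbb P(L_z>t)$ for all $t\ge\tau$. By (2),
$$\rho_g(L_{z+\tau\mathbf 1})\le\int_\tau^\infty g(\mathbb P(L_z>t))\,dt\le u\rho_h(L_z)\le r^5u.\qquad\square$$

### 6.2 | A change of variables

We work in the coordinates $z^{1/p}$, that is, under the Mazur map. Define
$$\tilde L_z=\sum_iX_i^{1-1/p}\big(X_i^{1/p}-z_i^{1/p}\big)_+,\qquad D(y,z)=\sum_i\big(y_i+\varepsilon z_i-p\,y_i^{1/p}z_i^{1-1/p}\big).$$
The modified shortfall $\tilde L_z$ is nonincreasing and convex in $z^{1/p}$. Since $(1-t)/p\le1-t^{1/p}\le1-t$ on $[0,1]$,
$$\tilde L_z\le L_z\le p\tilde L_z . \tag{9}$$
The advantage of these coordinates is that $D(y,0)=|y|$ has no dependence on $d$.

**Lemma 6.2.** *For $y,z\in\mathbb R_+^d$, the following hold.*

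*(i) $D(y,z)\ge\varepsilon\|\sqrt y-\sqrt z\|_2^2$.*

*(ii) If $|y|\le1$ and $\sigma=\max\{|z|,1\}$, then $D(y,z/\sigma)\le D(y,z)-\varepsilon(\sqrt\sigma-1)^2$.*

*(iii) Let $\phi(w)$ be a non-negative multiple of $T_\alpha(\tilde L_w)$. Then $\phi(w)+D(w,z)$ has a unique minimizer $w^*$ over $\mathbb R^d_+$. It satisfies $w^*\ge z$ and*
$$\phi(w^*)+D(w^*,z)+D(y,w^*)\le\phi(y)+D(y,z).$$

*Proof.* (i) In each coordinate, the claim reads $(1-\varepsilon)y+2\varepsilon\sqrt{yz}\ge p\,y^{1/p}z^{1-1/p}$. This is the weighted arithmetic–geometric mean inequality.

(ii) Assume $\sigma>1$. Hölder's inequality gives $\sum_iy_i^{1/p}(z_i/\sigma)^{1-1/p}\le1$. Hence
$$D(y,z)-D(y,z/\sigma)\ge\varepsilon(\sigma-1)-p(\sigma^{1-1/p}-1)=1+\varepsilon\sigma-p\sigma^{1-1/p}.$$
Apply the scalar case of (i).

(iii) In the variable $\xi=w^{1/p}$, the objective is $\omega(\xi)+\psi(\xi)$, where $\omega(\xi)=\sum_i\xi_i^p$ and $\psi$ is convex. It is continuous, coercive, and strictly convex, so it has a unique minimizer $\xi^*$. Replacing $w$ by $w\vee z$ increases neither $\phi$ nor $D(\cdot,z)$, so $w^*\ge z$. Optimality gives $\psi(\xi)-\psi(\xi^*)\ge-\nabla\omega(\xi^*)\cdot(\xi-\xi^*)$. The claim follows because, at $\xi=y^{1/p}$,
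$$\omega(\xi)-\omega(\xi^*)-\nabla\omega(\xi^*)\cdot(\xi-\xi^*)=D(y,w^*).\qquad\square$$

Part (iii) is the usual three-point inequality for Bregman divergences (Chen & Teboulle, 1993).

### 6.3 | The elicitation procedure

The following algorithm is an incremental proximal method (Bertsekas, 2011). It does not identify the levels $\alpha_j$. It learns only the approximate optimal value of each proximal step.

**Algorithm 6.1** (Test of the target $U$)

**Step 0.** Set $\lambda=\varepsilon\beta^2$, $\nu=\lceil2/(\varepsilon\lambda)\rceil$, $\eta=\varepsilon\lambda/(2k)$, and $z^0=0$. Perform $\nu$ sweeps, each consisting of Steps 1 and 2.

**Step 1.** For $j=1,\dots,k$, do the following.

- For $\alpha\in\mathcal A\cup\{\infty\}$, let $v(\alpha)$ and $w(\alpha)$ be the minimum and minimizer of $\lambda\mu_jT_\alpha(\tilde L_w)+D(w,z^{j-1})$.
- Find $n_j=\lfloor v(\alpha_j)/\eta\rfloor$ by testing $v(\alpha_j)\ge i\eta$ for $i=1,2,\dots$.
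- Let $\alpha'$ and $\alpha''$ be the smallest and largest $\alpha$ with $\lfloor v(\alpha)/\eta\rfloor=n_j$. Set $w^j=w(\alpha')$ and $z^j=w(\alpha'')$.

**Step 2.** Record $\hat z=z^k\vee w^1\vee\dots\vee w^k$. Put $\sigma=\max\{|z^k|,1\}$, and start the next sweep from $z^0=z^k/\sigma$.

**Step 3.** Return $\bar z+\tau\mathbf 1$, where $\bar z$ is the average of the recorded vectors. Return $0$ instead if this uses capital above $1+\delta$, or as soon as the number of tests would exceed $11k/(\varepsilon^3\beta^2)$.

The function $v$ is known and nonincreasing, with $v(\infty)=0$. Each test is therefore either trivially negative or of the form $\alpha_j\le\alpha$ with $\alpha\in\mathcal A$. By Lemma 6.1(i), it costs at most two comparisons.

**Proposition 6.3.** *If $\vartheta(g)\le u$, then Algorithm 6.1 returns an allocation $z$ with $\rho_g(L_z)\le r^5u$.*

*Proof.* Choose $y$ with $|y|\le1$ and $\rho_g(L_y)\le u$. We analyze the algorithm without the two safeguards in Step 3 and show that neither is triggered.

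**Step 1: one proximal step.** We have $\alpha'\le\alpha_j\le\alpha''$. Apply Lemma 6.2(iii) at level $\alpha''$, first with comparison point $y$ and then with $w^j$. This gives
$$n_j\eta+D(y,z^j)\le D(y,z^{j-1})+\lambda\mu_jT_{\alpha_j}(L_y), \tag{10}$$
$$D(w^j,z^j)\le v(\alpha')-v(\alpha'')\le\eta . \tag{11}$$
Since $\hat z\ge w^j$, we also have
$$\lambda\mu_jT_{\alpha_j}(\tilde L_{\hat z})\le v(\alpha')\le(n_j+1)\eta . \tag{12}$$

**Step 2: the number of tests.** For each sweep, put $S=\eta\sum_jn_j$. Let $\langle\cdot\rangle$ denote the average over sweeps. Sum (10) over all steps, use Lemma 6.2(ii) after each sweep, and recall that $D(y,0)\le1$. We obtain
$$\langle S\rangle+\varepsilon\big\langle(\sqrt\sigma-1)^2\big\rangle\le1/\nu+\lambda f(L_y). \tag{13}$$
A sweep uses $S/\eta+k$ tests. As $f(L_y)\le1$ and $\nu\le3/(\varepsilon\lambda)$, the total is at most
$$(1+\nu\lambda)/\eta+\nu k\le11k/(\varepsilon^3\beta^2).$$

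**Step 3: the capital.** Within a sweep, $z^j\le z^k$ for all $j$. Hence, coordinatewise,
$$\sqrt{\hat z}\le\sqrt{z^k}+\max_j\big(\sqrt{w^j}-\sqrt{z^j}\big)_+ .$$
Take Euclidean norms and use (11) and Lemma 6.2(i):
$$\sqrt{|\hat z|}\le\sqrt\sigma+\sqrt{k\eta/\varepsilon}\le\sqrt\sigma+\beta/\sqrt2 .$$
By (13), $\langle(\sqrt\sigma-1)^2\rangle\le3\beta^2/2$. Minkowski's inequality gives
$$\sqrt{|\bar z|}\le1+\beta\sqrt{3/2}+\beta/\sqrt2\le1+2\beta .$$
The returned capital is thus at most $(1+2\beta)^2+\beta\le1+6\beta=1+\delta$.

**Step 4: the risk.** By convexity, (9), (12), and (13),
$$f(L_{\bar z})\le p\,\frac{\langle S\rangle+k\eta}{\lambda}\le p\Big(f(L_y)+\frac1{\nu\lambda}+\frac\varepsilon2\Big)\le p\big(f(L_y)+\varepsilon\big).$$
Lemma 6.1(ii) completes the proof. $\square$

It remains to locate the target. We use a search whose accuracy increases as its range shrinks, a device familiar from approximation schemes (Ergun et al., 2002).

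**Theorem 6.4.** *Let $c>1$ and $R>1$, and put $\delta=\min\{c-1,1\}$ and $\varepsilon_0=\min\{R-1,1\}$. Every $X$ admits a rule with capital $c$ and ratio $R$ that asks at most*
$$\frac{C}{\delta^2\varepsilon_0^3}\cdot\frac{\ln(d/(\varepsilon_0\delta))}{\ln R}$$
*questions, all of them pairwise comparisons, where $C$ is an absolute constant. In particular, $q(d,c,R)=\Theta(\log d)$ for fixed $c>1$ and $R>1$.*

*Proof.* Let $W=L_{z^Q}$. If $W=0$ or $R\ge d$, return $z^Q$. Otherwise $\rho_g(W)>0$. We maintain numbers $b,H$ and an allocation $z$ with $|z|\le1+\delta$ such that
$$b\,\rho_g(W)\le\vartheta(g),\qquad\rho_g(L_z)\le bH\rho_g(W). \tag{14}$$
By Lemma 3.1, we may start with $z=z^Q$, $b=1/d$, and $H=d$.

While $H>R$, run Algorithm 6.1 with $r=H^{1/15}$ and $U=bH^{1/3}W$. Let $z'$ be its output, and ask whether $\rho_g(L_{z'})\le\rho_g(bH^{2/3}W)$.

- If so, replace $z$ by $z'$.
- If not, Proposition 6.3 shows that $\vartheta(g)>\rho_g(U)$, so replace $b$ by $bH^{1/3}$.

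In both cases, replace $H$ by $H^{2/3}$. This preserves (14), so the final allocation has ratio $R$.

Every round has $r>R^{1/15}$, and hence $\varepsilon\ge\varepsilon_0/30$. The values $1/\ln r$ grow by the factor $3/2$ from round to round, so their sum is at most $45/\ln R$. The stated bound follows from (7) and the limit on the number of tests. The last claim follows with Theorem 4.3(i). $\square$

**Remark 6.5.** Let $\mathcal G'$ be the set of concave distortions consistent with the answers. The returned $z$ serves all of them at once. Consequently, the PRDRM $\rho_{\mathcal G'}=\sup_{g\in\mathcal G'}\rho_g$ also satisfies $\rho_{\mathcal G'}(L_z)\le R\min_{|y|\le1}\rho_{\mathcal G'}(L_y)$.

## 7 | CONCLUDING REMARKS

For concave distortions, the worst-case value of yes/no questions depends on whether the capital constraint has slack. Without slack, no bounded questionnaire improves on the quantile rule. With any fixed slack, logarithmically many comparisons achieve any fixed ratio above one, and this order is optimal. The hard instances use very unequal scenario probabilities, so the lower bounds are compatible with good behavior on particular data, such as that reported by Wang and Xu (2023).

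We have not determined the order of $R^*(d,c,N)$ at the critical values $c=c_\ell(N)>1$, or the best dependence on $\delta$ and $\varepsilon_0$ in Theorem 6.4. Our comparisons may involve lotteries with many outcomes, and we do not know whether two-outcome lotteries achieve the same order.

## APPENDIX A: OTHER CLASSES OF DISTORTION FUNCTIONS

### A.1 | Tail sensitivity

Wang and Xu (2023) allow a prior constraint $g(t)\le t^a$ for $t\le t_0$, where $a,t_0\in(0,1)$. All our lower bounds persist under this constraint.

Each lower bound exhibits an $X$ and finitely many piecewise linear distortions that no menu of a given size and capital serves with ratio $R$. These menus form a compact set. On it, the violation $\max_g\min_z\{\rho_g(L_z)-R\vartheta(g)\}$ is continuous and positive. We may therefore replace each $g(t)$ by $(1-\theta)g(t)+\theta t$ for a small $\theta>0$, so that all slopes are at least $\theta$.

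Multiply $X$ by an independent Bernoulli variable with success probability $\chi<\theta$. Define $\tilde g(t)=(\chi/\theta)g(t/\chi)$ on $[0,\chi]$, and extend it linearly to $\tilde g(1)=1$. Its slopes are at least one before $\chi$ and at most one afterwards, so it is concave. All risks are multiplied by $\chi/\theta$, so all ratios are unchanged. Finally, $\tilde g(t)\le\min\{C't,\ t+\chi/\theta\}$ with $C'$ independent of $\chi$. For small $\chi$, this is at most $t^a$ on $[0,t_0]$.

### A.2 | Inverse S-shaped distortions

Suppose that a distortion $g$ is concave on $[0,\tilde p]$ and that $g(\tilde p)\ge\theta>0$. Then $h(t)=g(\min\{t,\tilde p\})/g(\tilde p)$ belongs to $\mathcal G_{coh}$, and $\theta h\le g\le h$. Every menu with ratio $R$ for concave distortions therefore serves $g$ with ratio $R/\theta$. This observation concerns menus only and does not extend the comparison algorithm of Section 6.
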